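# Networks among genes that are never detected together in the Poisson log-normal model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Poisson log-normal (PLN) model for single-cell counts, the gene regulatory network is the support of a latent precision matrix. Two genes with mean count $a\ll1$ are detected in the same cell with probability of order $a^2$. The moment estimator of their covariance is therefore undefined until the number of cells $n$ reaches the order $a^{-2}$. We ask whether their edge can be learned before then.

For $a^{-1}\ll n\ll a^{-2}$, we show that the data determine exactly those latent covariances that involve an abundant gene. We then find how many abundant genes are needed. For an Erdős–Rényi network on $p$ genes with mean degree $D$, where $\log p\ll D\ll p$, the sharp threshold is $D/2$. Above it, almost every precision matrix is the unique sparsest explanation of the data, and the whole network can be recovered although no cell contains two reads from rare genes. Below it, every well-conditioned precision matrix is indistinguishable from a strictly sparser one. For bounded-degree networks satisfying a separation condition, a polynomial-time estimator recovers all edges at the rare genes from order $a^{-1}\log p$ cells, and this order is optimal.

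## 1 Introduction

Single-cell RNA sequencing records only a small part of the transcripts in a cell, so many genes have zero counts in almost all cells. The Poisson log-normal (PLN) model (Aitchison and Ho 1989) treats the counts as Poisson measurements of log-normal expression levels. The support of the latent precision matrix $\Theta$ is read as the regulatory network. Chiquet et al. (2019) estimate $\Theta$ by a variational method. Xiao et al. (2021) introduced PLNet, which estimates each latent covariance by the logarithm of a product moment and then applies the D-trace method of Zhang and Zou (2014). They proved sign consistency in high dimensions when every mean expression is bounded away from zero.

Suppose instead that some genes are *rare*, with mean count of order $a\ll 1$. Such a gene is seen often once $na$ is large, but two of them are seen together only once $na^2$ is large. For $a=10^{-3}$, this is the difference between thousands and millions of cells. In between, the product moment of two rare genes is zero, and PLNet would have to take its logarithm. Is the edge between these genes out of reach, or is only this estimator at fault? If the abundant genes can help, how many are needed?

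The closest statistical work is graph quilting (Vinci et al. 2019), where some pairs of Gaussian variables are never observed together. It recovers the edges among jointly observed pairs and a superset of the other edges. Chang et al. (2022) complete the covariance matrix under an approximate low-rank assumption. Lugosi et al. (2021) recover graphs of small treewidth from adaptively chosen covariance entries. For directed models, Adams et al. (2021) identify latent structure through bottleneck conditions, and Pfister and Peters (2022) identify one sparse regression with as few instruments as it has nonzero coefficients. Our gene-by-gene estimator is an undirected relative of the last two results.

Our problem also involves equations from rigidity theory, whose link to Gaussian graphical models is known (Gross and Sullivant 2018). For generic point configurations, Peled and Peleg (2024) showed that a random graph with mean degree $\log p\ll D\ll p^{1/2}$ is rigid up to dimension about $D/2$. Peled (2026) treats fixed dimensions. These theorems do not apply here, because our configuration is produced by the graph itself and is not generic. We must also exclude every competing graph.

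In this article we show that $n\gg a^{-1}$ cells suffice precisely when $\Theta$ is the unique sparsest matrix that reproduces the covariances involving abundant genes. Our main result, Theorem 3, locates the sharp threshold for this property in a random network at $D/2$ abundant genes. This is the bound given by counting parameters, and it is half of what the gene-by-gene argument needs. The abundant genes may thus form a vanishing fraction of all genes, with almost every edge joining two genes that are never detected together. Theorem 4 gives a computable estimator with an optimal finite-sample guarantee for bounded degrees.

## 2 Model

### 2.1 The PLN graphical model with rare genes

Let $V=\{1,\dots,p\}$. For independent cells $i=1,\dots,n$ with known library sizes $S_i$,

$$
\mathbf Y_i\mid \mathbf X_i\sim\prod_{j=1}^p \mathrm{Poisson}(S_iX_{ij}),\qquad \mathbf Z_i=\log \mathbf X_i\sim \mathrm N(\mu,\Sigma),\qquad \Theta=\Sigma^{-1}.
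$$

The network $G$ joins $j\ne k$ when $\Theta_{jk}\ne0$. The mean expressions are $\alpha_j=\exp(\mu_j+\sigma_{jj}/2)$. We use $(\alpha,\Theta)$ as the parameter, and hold $\alpha$ fixed when comparing two precision matrices.

The genes are divided into a known set $A$ of $m\ge1$ abundant genes and a set $R$ of rare genes. Let $P=\Sigma_{V,A}$ be the $p\times m$ matrix of covariances with the abundant genes, and let $P_j\in\mathbb R^m$ be its $j$th row, written as a column. Since $\Theta P=I_{V,A}$,

$$
\sum_{k}\Theta_{jk}P_k=0\qquad (j\in R). \tag{1}
$$

Equation (1) constrains the edges between rare genes without using any covariance between them.

We call a positive definite matrix $\Theta'$ *compatible* with $\Theta$ if $(\Theta'^{-1})_{V,A}=P$. Equivalently,

$$
(\Theta'-\Theta)P=0. \tag{2}
$$

We say that $\Theta$ is *determined by $A$* if every compatible $\Theta'\neq\Theta$ has strictly more edges than $\Theta$.

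### 2.2 Two moment based estimators

Split the cells into $K$ groups of nearly equal size. In each group, for $j\in V$ and $u\in A$, compute the moment estimator of Xiao et al. (2021),

$$
\log\frac{\operatorname{ave}_i\{Y_{ij}(Y_{iu}-1_{j=u})/S_i^2\}}{\operatorname{ave}_i(Y_{ij}/S_i)\,\operatorname{ave}_i(Y_{iu}/S_i)}, \tag{3}
$$

with the value zero if it is undefined. As in the usual median-of-means construction, let $\hat P_{ju}$ be the median over the groups. Both estimators use $\hat P$ and a tolerance $\lambda$. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

The *sparsest fit* $\hat\Theta$ has the fewest edges among the symmetric matrices $\Theta'$ with eigenvalues in $[1/M,M]$ and $\|(\Theta'^{-1})_{V,A}-\hat P\|_\infty\le\lambda$. The constant $M$ is given in Condition 1 below.

The *matching estimator* uses a bound $d$ on the degrees of the rare genes and looks for the relations (1) one at a time.

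1. For each nonempty $J\subset V$ with $|J|\le d+1$, let $\hat w^J$ minimize $\|\hat P^Tw\|_\infty$ over vectors supported in $J$ with $\|w\|_1=1$.
2. Among the sets whose minimum is at most $\lambda$, keep those that are minimal under inclusion.
3. Choose the bijection $j\mapsto J_j$ from $R$ to the kept sets that maximizes $\prod_{j\in R}|\hat w^{J_j}_j|$. Report $J_j\setminus\{j\}$ as the neighbors of $j$.

Step 3 is needed because a linear relation does not say which gene it belongs to. Step 1 consists of $2^{|J|}$ linear programs for each $J$, and Step 3 is an assignment problem. The running time is thus polynomial in $p$ for fixed $d$. Either estimator reports failure if its defining problem is infeasible.

## 3 Theoretical properties

### 3.1 Notation

Let $|G|$ be the number of edges of $G$. For $T\subset V$, let $\partial T$ be the set of genes outside $T$ with a neighbor in $T$, and put $N[T]=T\cup\partial T$. For a single gene we write $N(j)=\partial\{j\}$ and $N[j]$. The graph $G-W$ is obtained by deleting the genes in $W$.

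Let $\mathbb S(G)$ be the space of symmetric matrices that vanish off the diagonal and the edges of $G$. A positive definite $\Theta\in\mathbb S(G)$ is *generic* if its graph is $G$ and every minor of $\Theta^{-1}$ that is not identically zero on $\mathbb S(G)$ is nonzero. Lebesgue almost every positive definite $\Theta\in\mathbb S(G)$ is generic.

We write $e_j$ for a coordinate vector, $\|w\|_0$ for the number of nonzero entries of $w$, and $\theta_{\min}$ for the smallest absolute value of a nonzero entry of $\Theta$.

### 3.2 Information in rare counts and sign consistency

**Condition 1** (Boundedness condition). For some $M\ge1$ and $0<a\le1$, the library sizes and the eigenvalues of $\Theta$ lie in $[1/M,M]$. Moreover, $\alpha_j\ge1/M$ for $j\in A$, and $a\le\alpha_j\le Ma$ for $j\in R$.

The first theorem separates the covariances that can be estimated early from those that cannot.

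**Theorem 1** (Two rates of information). *Under Condition 1, there is a constant $C\geq 1$ depending only on $M$ such that the following hold.*

*(a) If $\lambda=C\{K/(na)\}^{1/2}\le1$, then $pr(\|\hat P-P\|_\infty>\lambda)\le p^2e^{-K/8}$.*

*(b) Suppose that $\Theta'$ also satisfies Condition 1 and that its inverse differs from $\Sigma$ only on $T\times T$, where $T\subset R$. Then the total variation distance between the two laws of the data is at most $C|T|^2na^2$.*

From now on, $\lambda$ is as in part (a). By part (b), an edge between two otherwise isolated rare genes cannot be detected with $o(a^{-2})$ cells. Any gain must come from the rest of the network.

**Theorem 2** (Sign consistency). *Fix $p$, $A$, $M$ and $\Theta$, and let $a\to0$ under Condition 1.*

*(a) Suppose that $\Theta$ is determined by $A$ and $na\to\infty$. Take $K\to\infty$ with $K=o(na)$. With probability tending to one, $\hat\Theta$ has the same zeros and signs as $\Theta$, and $\|\hat\Theta-\Theta\|_\infty=O(\lambda)$.*

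*(b) Suppose that $\Theta$ is not determined by $A$ and $na^2\to0$. Then there is a fixed positive definite $\Theta'\ne\Theta$, with no more edges than $\Theta$, for which the total variation distance between the laws of the data tends to zero.*

In the range $a^{-1}\ll n\ll a^{-2}$, part (a) applies even though, with probability tending to one, no cell contains two reads from rare genes.

### 3.3 The number of abundant genes

We now decide which case of Theorem 2 occurs in a random network.

**Theorem 3** (Sharp threshold). *Let each pair of genes be an edge of $G$ independently with probability $q$, and put $D=pq$. Suppose that $q\to0$ and $D/\log p\to\infty$ as $p\to\infty$. Let $A$ be a set of $m$ genes chosen independently of $G$, and fix $\epsilon>0$. With probability tending to one, $G$ has the following properties.*

*(a) If $m\ge(1/2+\epsilon)D$, then almost every positive definite $\Theta$ with graph $G$ is determined by $A$.*

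*(b) If $m\le(1/2-\epsilon)D$, then no positive definite $\Theta$ with graph $G$ is determined by $A$. Every such $\Theta$ with condition number below $(\epsilon D/2)^{1/2}$ is compatible with a matrix whose graph is a proper subgraph of $G$.*

In part (a), the competitors are arbitrary positive definite matrices. They need not be generic, and their graphs need not resemble a random graph.

For $m=cD$ with $1/2<c<1$, equation (1) for a single gene has more unknown coefficients than equations, even when the neighbors of that gene are known. Recovery in this range is possible because each edge appears in the equations of both its endpoints. The rare counts are also indispensable. The abundant genes alone supply $O(D^2)$ covariances, far fewer than the roughly $pD/2$ edge weights.

### 3.4 Separation condition and rate of convergence

We finally give a result for general graphs in which $p$ may be much larger than $n$.

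**Condition 2** (Separation condition). Each rare gene has at most $d$ neighbors, and $|\partial T|>d$ for every $T\subset R$ with $|T|\ge2$.

Taking $T=R$ shows that this condition requires $m>d$ when $|R|\geq2$. In the random network, that is at least twice the threshold of Theorem 3, asymptotically. Define the margin

$$
\kappa=\min\left\{\|P^Tw\|_\infty:\ \|w\|_1=1,\ \|w\|_0\le d+1,\ N[j]\not\subset\operatorname{supp}(w)\text{ for all }j\in R\right\}.
$$

A *private neighbor* of a rare gene is an abundant neighbor that has no other rare neighbor.

**Theorem 4** (Rate of convergence). *Assume Conditions 1 and 2.*

*(a) Every generic $\Theta$ has $\kappa>0$. If all degrees are at most $d$ and each rare gene has more than $d/2$ private neighbors, then $\kappa\ge c\,\theta_{\min}^2$ for all edge weights, where $c>0$ depends only on $M$ and $d$.*

*(b) Let $\eta>2$ and $K=\lceil8\eta\log p\rceil$, and suppose that*

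$$
n>16C^2M^8(d+1)^2K/(a\kappa^2).
$$

*With probability at least $1-p^{2-\eta}$, the matching estimator returns $J_j=N[j]$ for all $j\in R$, and*

$$
\max_{j\in R,\,k\in V}\left|\hat w^{J_j}_k/\hat w^{J_j}_j-\Theta_{jk}/\Theta_{jj}\right|\le4(d+1)M^2\lambda/\kappa .
$$

*(c) Suppose that $\alpha_j=a$ on $R$ and $|R|\ge3$. For every $\Theta$ and every estimator of the sets $N(j)$, $j\in R$, there is a relabeling of the rare genes in $\Theta$ under which the error probability is at least*

$$
1-\frac{2M^2na+\log2}{\log(|R|-1)}.
$$

The assumption on private neighbors implies Condition 2, and it allows any graph among the rare genes within the degree bound. Suppose that $M$ and $d$ are fixed, $\kappa$ is bounded below and $\log|R|\asymp\log p$. Then order $a^{-1}\log p$ cells are necessary and sufficient. At this sample size, a given pair of rare genes is ever detected together with probability $O(a\log p)$.

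## 4 Discussion

A covariance that cannot be estimated directly may still be fixed by the sparsity of the network. In a random network, a set of abundant genes slightly larger than half the mean degree lowers the required number of cells from order $a^{-2}$ to order $a^{-1}$. Removing rare genes before the analysis discards this information.

Theorem 3 is an identification result. When it is combined with Theorem 2, the network is fixed before $a$ tends to zero. The constants depend on $\Theta$ and may be large when the abundant genes are few and distant. The sparsest fit is also a combinatorial search, and we do not know whether the threshold $D/2$ can be reached in polynomial time. Theorem 4 gives explicit bounds and an efficient method under a stronger condition. All results assume known library sizes and a correctly specified PLN model, and we have not studied numerical performance.

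## 5 Appendix: Technical proofs

### 5.1 Lemmas and proofs

The first lemma is a form of the known relation between ranks and vertex separators (Sullivant et al. 2010).

**Lemma 1.** *Let $\Theta\in\mathbb S(G)$ be generic, and let $(P_l)_{l\in J}$ have rank $r$. Then some $T\subset R$ satisfies $|\partial T|+|J\setminus N[T]|\le r$. If $r<|J|$, this set also satisfies $|N[T]\setminus J|<|T|$.*

*Proof.* Suppose that $r'$ vertex-disjoint paths join $J$ to $A$, where a path may be a single vertex. Consider the matrix with unit diagonal, weight $1/4$ on the edges of these paths, and zeros elsewhere. It is positive definite. Its inverse is block diagonal, and the entry joining the two ends of each path is nonzero. Hence an $r'\times r'$ minor of $\Sigma_{J,A}$ is not identically zero, and $r'\le r$.

By Menger's theorem, a set $U$ with $|U|\le r$ meets every path from $J$ to $A$. Let $T$ be the union of the components of $G-U$ that meet $J$. Then $T\subset R$, and $\partial T$ and $J\setminus N[T]$ are disjoint subsets of $U$. The last claim follows from

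$$
|N[T]\setminus J|=|T|+|\partial T|+|J\setminus N[T]|-|J|.\qquad\square
$$

The next lemma excludes all competing graphs by means of linear conditions on $G$ alone. Comparing tangent spaces to prove generic uniqueness is a familiar idea in tensor decomposition (Chiantini and Ottaviani 2012).

**Lemma 2.** *Let $p\ge4$. Suppose that one positive definite matrix in $\mathbb S(G)$, possibly with zero weights on some edges, has the following properties for every pair $W=\{j,k\}$.*

*(i) The vectors $P_l$, $l\in W\cup\{N(j)\cap N(k)\}$, are linearly independent.*

*(ii) If $\Omega\in\mathbb S(G-W)$ and $\sum_{l'\notin W}\Omega_{ll'}P_{l'}\in\operatorname{span}(P_j,P_k)$ for all $l\notin W$, then $\Omega=0$.*

*Then almost every positive definite $\Theta\in\mathbb S(G)$ is determined by $A$.*

*Proof.* Given (i), property (ii) says that the linear map

$$
(\Omega,y,y')\mapsto\Big(\sum_{l'\notin W}\Omega_{ll'}P_{l'}+y_lP_j+y'_lP_k\Big)_{l\notin W}
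$$

is injective. Thus (i) and (ii) are full-rank conditions on matrices with entries rational in $\Theta$. They hold at one point, so they hold almost everywhere.

Wherever they hold, the following is true. If $\Omega\in\mathbb S(G)$ and $\Omega P=yP_j^T+y'P_k^T$ for some $y,y'\in\mathbb R^p$, then

$$
\Omega_{ll'}=0,\qquad y_l=\Omega_{lj},\qquad y'_l=\Omega_{lk}\qquad(l,l'\notin W). \tag{4}
$$

The first equality is (ii), and the other two follow from the independence of $P_j$ and $P_k$. Taking $y=y'=0$ and varying $W$ shows that $\Omega\mapsto\Omega P$ is injective on $\mathbb S(G)$.

Suppose that the lemma fails. Then there is a graph $G'$ with $|G'|\le|G|$ such that a set of $\Theta$ of positive measure admits a compatible $\Theta'\ne\Theta$ with graph $G'$. This set is semialgebraic, so it has nonempty interior. A semialgebraic relation admits a semialgebraic selection, and a semialgebraic map is $C^1$ outside a set of lower dimension (van den Dries 1998, Chapters 6 and 7). We may therefore take $\Theta'$ to be a $C^1$ function of $\Theta$ on an open set. Choose a point of this set at which (i) and (ii) hold, and put $\Sigma'=\Theta'^{-1}$.

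Differentiating the identity $\Sigma_{V,A}=\Sigma'_{V,A}$ gives

$$
\Sigma\,\mathbb S(G)P\subset\Sigma'\,\mathbb S(G')P .
$$

The left side has dimension $p+|G|$, and the right side has dimension at most $p+|G'|$. Hence the two spaces are equal. With $Q=\Theta\Sigma'$, we obtain $Q\,\mathbb S(G')P=\mathbb S(G)P$.

Let $v_j$ be the $j$th column of $Q$. For $j\in A$, compatibility gives $v_j=e_j$. Let $j\in R$. Since $\Sigma'_{A,j}=P_j\ne0$, the gene $j$ has a neighbor $k$ in $G'$. Both $e_je_j^T$ and $e_je_k^T+e_ke_j^T$ belong to $\mathbb S(G')$, so

$$
v_jP_j^T\in\mathbb S(G)P,\qquad v_jP_k^T+v_kP_j^T\in\mathbb S(G)P .
$$

Apply (4) to these two matrices. Outside $\{j,k\}$, the first shows that $v_j$ is supported in $N(j)$, and the second shows that it is supported in $N(k)$. Also $Q^TP=\Sigma'\Theta P=P$, so $P^T(v_j-e_j)=0$. Property (i) now gives $v_j=e_j$. Thus $Q=I$ and $\Theta'=\Theta$, a contradiction. $\square$

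#### Three lemmas for the random network

We prepare to verify Lemma 2 in the setting of Theorem 3(a). Reducing $A$ only enlarges the set of compatible matrices. We may thus assume that $\epsilon\le1/4$ and $m=\lceil(1/2+\epsilon)D\rceil\le D$, with $R=V\setminus A$. Put

$$
\delta=\epsilon/100,\qquad q^+=(1+\epsilon)q,\qquad D^+=pq^+,\qquad t_0=\lceil12\delta^{-1}\log p\rceil .
$$

Then $t_0=o(D)$ and $m-D^+/2\ge\epsilon D/2$.

Let $G_1$ and $H$ be independent random graphs with edge probabilities $\delta q$ and $q^+$, and let $G^+=G_1\cup H$. We mark neighborhoods in these graphs by $1$, $H$ and $+$. Choose a generic $\Theta^0\in\mathbb S(G_1)$ as a function of $G_1$. In Lemmas 3–5, $P$ is computed from $\Theta^0$, so it is independent of $H$.

The following properties hold with probability tending to one, with error terms uniform over genes.

- **(E1)** All degrees are $(1+o(1))\delta D$ in $G_1$ and $(1+o(1))D^+$ in $H$. In $G^+$, any two genes have $o(D)$ common neighbors, and any gene has $o(D)$ neighbors in $A$.
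- **(E2)** The adjacency matrix of $H$ differs from $q^+\mathbf 1\mathbf 1^T$ by $o(D)$ in operator norm.
- **(E3)** If deleting fewer than $m$ genes splits the rest into two parts with no edge of $G_1$ between them, then one part has at most $t_0$ genes.

Property (E1) follows from Chernoff's inequality and a union bound, since $D\gg\log p$ and its last two counts have mean $O(qD)$. For (E2), the matrix Bernstein inequality (Tropp 2012) gives the bound $O\{(D\log p)^{1/2}\}$. In (E3) the larger part has at least $p/3$ genes, so the failure probability is at most

$$
p^m\sum_{t>t_0}p^te^{-\delta Dt/3}\le p^me^{-\delta Dt_0/4}\le p^{-2D}.
$$

Together, (E1) and (E3) imply that $G_1-W$ is connected whenever $|W|\le2$.

**Lemma 3.** *Under (E1) and (E3), the following hold for large $p$.*

*(a) A proper subspace of $\mathbb R^m$ contains $P_l$ for at most $m+t_0$ genes $l$.*

*(b) Let $k\in V$ and $|W|\le2$. Suppose that $P^Tw=0$, $\operatorname{supp}(w)\subset N^+[k]\cup W$ and $\|w\|_0\le m$. Then $w=c\,\Theta^0e_k$ for a scalar $c$, and $c=0$ if $k\in A$.*

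*Proof.* We first show that

$$
T\subset R,\quad|\partial_1T|<m\quad\Longrightarrow\quad|T|\le t_0. \tag{5}
$$

The set $T'=V\setminus N_1[T]$ is nonempty, because $A\not\subset\partial_1T$. If $|T|>t_0$, then $|T'|\le t_0$ by (E3). For $v\in T'$, the set $\partial_1T$ contains $\{A\cup N_1(v)\}\setminus T'$. By (E1), this set has at least $m+\delta D-o(D)>m$ elements, a contradiction.

For (a), let $(P_l)_{l\in J}$ have rank below $m$. Lemma 1 for $G_1$, together with (5), gives

$$
|J|\le|T|+|\partial_1T|+|J\setminus N_1[T]|\le t_0+m.
$$

For (b), let $w\ne0$ and $J=\operatorname{supp}(w)$. Lemma 1 and (5) give $T\subset R$ with $|N_1[T]\setminus J|<|T|\le t_0$. If $T$ contained a gene $v\ne k$, then (E1) would give $|N_1(v)\setminus J|\ge\delta D-o(D)>t_0$. Hence $T=\{k\}$, so $k\in R$ and $N_1[k]\subset J$. In particular, every nonzero relation supported in $J$ has a nonzero $k$th coordinate. By (1), the vector $w-(w_k/\Theta^0_{kk})\Theta^0e_k$ is a relation supported in $J$ whose $k$th coordinate is zero. It must therefore vanish. $\square$

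Since $k\notin N_H(k)$, Lemma 3(b) implies that

$$
\text{any }m\text{ or fewer of the vectors }P_l,\ l\in N_H(k),\text{ are linearly independent.} \tag{6}
$$

The next lemma is where the factor $1/2$ arises. Its third step uses the pinning method for random linear systems; see Ayre et al. (2020).

**Lemma 4.** *Let $\mathcal N$ be the space of $\Omega\in\mathbb S(H)$ with zero diagonal and $\Omega P=0$. Then $\dim\mathcal N=o_P(pD)$.*

*Proof.* For $x=(x_1,\dots,x_p)\in(\mathbb R^m)^p$, put $f_{kl}(x)=x_k^TP_l+x_l^TP_k$. Every $\Omega\in\mathcal N$ satisfies

$$
\sum_{kl\in H}\Omega_{kl}f_{kl}(x)=\sum_kx_k^T\sum_l\Omega_{kl}P_l=0. \tag{7}
$$

For $B\subset V$, let $\mathcal L(B)$ be the space of $x$ that vanish on $B$ and satisfy $f_{ll'}(x)=0$ on all edges of $H$. Define $\mathcal L_k(B)$ in the same way, but omit the equations for the edges at $k$. Put

$$
F(B)=\{l:x_l=0\text{ for all }x\in\mathcal L(B)\},\qquad
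F_k(B)=\{l:x_l^TP_k=0\text{ for all }x\in\mathcal L_k(B)\}.
$$

The set $F_k(B)$ increases with $B$ and does not depend on the edges of $H$ at $k$.

*Step 1: on (E1)–(E3), $|F(B)|\le p/2+o(p)$ whenever $|B|=o(p)$.* Write $F=F(B)$. Counting equations gives

$$
\dim\mathcal L(B)\ge m(p-|B|)-|H|=p(m-D^+/2)-o(pD).
$$

On the other hand, for $x\in\mathcal L(B)$ the vector $x_k$ is orthogonal to $P_l$ for all $l\in N_H(k)\cap F$. By (6), and by (E2) applied to the indicator vector of $F$,

$$
\dim\mathcal L(B)\le\sum_k\big(m-|N_H(k)\cap F|\big)_+\le p\,(m-q^+|F|)_++o(pD).
$$

Since $m-D^+/2\ge\epsilon D/2$, the two bounds give $q^+|F|\le D^+/2+o(D)$.

*Step 2: $F_k(B)$ satisfies the same bound for most $k$.* If $l\notin F(B)$, choose $x\in\mathcal L(B)$ with $x_l\ne0$. This $x$ belongs to every $\mathcal L_k(B)$, so $l\in F_k(B)$ forces $P_k\perp x_l$. By Lemma 3(a),

$$
p^{-1}\sum_k|F_k(B)\setminus F(B)|\le m+t_0=o(p).
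$$

From now on, let $k$ be uniform on $V$ and independent of everything else. Then $|F_k(B)|\le p/2+o_P(p)$ whenever $|B|=o_P(p)$.

*Step 3: choice of $B$.* Let $B_i$ be the union of $i$ independent random sets, each containing every gene independently with probability $q^+$. Take these sets independent of the graphs, and put $L=\lfloor q^{-1/2}\rfloor$. The numbers $b_i=E|F_k(B_i)|/p$ are nondecreasing and lie in $[0,1]$. Hence $b_{i+1}-b_i\le1/L$ for some $0\le i<L$. Take $B=B_i$, so that $E|B|\le Lq^+p=o(p)$.

Write $N=N_H(k)$ and

$$
N^*=\big\{l\in N:\ l\in F_k\big(B\cup(N\setminus\{l\})\big)\big\}.
$$

Condition on $k$, $B$, $G_1$ and the edges of $H$ not at $k$. The set $N$ then contains each $l\ne k$ independently with probability $q^+$. Therefore

$$
|N\cap F_k(B)|\le q^+|F_k(B)|+O_P(D^{1/2})\le D^+/2+o_P(D).
$$

The event $l\in N$ is also conditionally independent of $N\setminus\{l\}$. Summing over $l$ and using the monotonicity of $F_k$,

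$$
E|N^*\setminus F_k(B)|\le q^+E|F_k(B\cup N)\setminus F_k(B)|\le D^+(b_{i+1}-b_i)=o(D).
$$

Thus $|N^*|\le D^+/2+o_P(D)$, and $|N^*|\le m$ with probability tending to one.

*Step 4: most rows vanish.* Let $l\in N\setminus N^*$. There is $x\in\mathcal L_k(B\cup(N\setminus\{l\}))$ with $x_l^TP_k\ne0$. We may set $x_k=0$, because the edge equations of this space do not involve $x_k$. Then $kl$ is the only edge of $H$ whose form is nonzero at $x$. By (7), $\Omega_{kl}=0$ for all $\Omega\in\mathcal N$.

Row $k$ of every $\Omega\in\mathcal N$ is therefore supported in $N^*$. When $|N^*|\le m$, the row vanishes by (6). Hence all but $o_P(p)$ rows vanish identically on $\mathcal N$. By (E1), each remaining row has $O(D)$ free entries. $\square$

For a pair $W=\{j,k\}$, let $\mathcal N_W$ be the space of $\Omega\in\mathbb S(G^+-W)$ such that $\sum_{l'\notin W}\Omega_{ll'}P_{l'}\in\operatorname{span}(P_j,P_k)$ for all $l\notin W$.

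**Lemma 5.** *With probability tending to one, the following hold for all pairs $W$. The dimension of $\mathcal N_W$ is at most $\delta pD$. Each nonzero $\Omega\in\mathcal N_W$ is nonzero on at least $pD/24$ edges of $H\setminus G_1$.*

*Proof.* Require $\Omega\in\mathcal N_W$ to vanish on the diagonal and on $G_1$, and require the sums in the definition of $\mathcal N_W$ to be zero. These are at most $|G_1|+3p$ linear conditions. A matrix satisfying them, extended by zeros, belongs to $\mathcal N$. By Lemma 4, simultaneously for all $W$,

$$
\dim\mathcal N_W\le\dim\mathcal N+|G_1|+3p=\delta pD/2+o_P(pD).
$$

For the second claim, call a gene $l\notin W$ *light* if row $l$ of $\Omega$ has at most $m-2$ nonzero entries. After we add two coefficients on $W$, a light row becomes a relation to which Lemma 3(b) applies. Hence $\Omega_{ll'}=c_l\Theta^0_{ll'}$ for all $l'\notin W$, with $c_l=0$ if $l\in A$.

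If all genes outside $W$ were light, symmetry would make $c_l$ constant on the connected graph $G_1-W$. This graph contains an abundant gene, so $\Omega$ would be zero. Thus the set $U$ of genes outside $W$ that are not light is nonempty.

By (E1), each row in $U$ is nonzero on at least $D/3$ edges of $H\setminus G_1$. Light rows vanish on such edges, so their other endpoints also lie in $U$. Property (E2) gives

$$
|U|D/3\le q^+|U|^2+o(D)|U|.
$$

Since $q^+\le5q/4$, we get $|U|\ge p/4$ for large $p$. The number of edges in question is at least $|U|D/6\ge pD/24$. $\square$

### 5.2 Proofs of theorems

#### Proof of Theorem 1

(a) Fix $j\in V$ and $u\in A$. The three variables

$$
\frac{Y_{ij}}{S_i\alpha_j},\qquad\frac{Y_{iu}}{S_i\alpha_u},\qquad\frac{Y_{ij}(Y_{iu}-1_{j=u})}{S_i^2\alpha_j\alpha_ue^{\sigma_{ju}}}
$$

have mean one. The entries of $\Sigma$ are bounded by $M$, so $E(X_{ij}^rX_{iu}^s)/(\alpha_j^r\alpha_u^s)$ is bounded for $r+s\le4$. By the Poisson moment formulas, the three second moments are at most a constant times $(1+1/\alpha_j)(1+1/\alpha_u)$. They are thus at most $C_0/a$, where $C_0$ depends only on $M$.

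Each group has at least $n/(2K)$ cells. By Chebyshev's inequality, each of the three group averages differs from one by more than $\lambda/6$ with probability at most $72C_0/C^2$. This is at most $1/12$ for large $C$. Since $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, the estimate (3) is within $\lambda$ of $\sigma_{ju}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-K/8}$. A union bound over $(j,u)$ completes the proof.

(b) Consider one cell, and let $U=V\setminus T$. The vector $Z_U$ has the same law in both models. For $j\in T$, put $\xi_j=SX_j$ and $\beta_j=\Sigma_{UU}^{-1}\Sigma_{Uj}$. The conditional mean

$$
E(\xi_j\mid Z_U)=S\alpha_j\exp\{\beta_j^T(Z_U-\mu_U)-\beta_j^T\Sigma_{UU}\beta_j/2\}
$$

is also the same in both models.

Let $\Lambda=\sum_{j\in T}\xi_j$. Let $\nu$ be the signed measure with mass $1-\Lambda$ at $0$ and mass $\xi_j$ at $e_j$ for each $j\in T$. Given $Z$, the $\ell_1$ distance between the law of $Y_T$ and $\nu$ is

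$$
(e^{-\Lambda}-1+\Lambda)+\Lambda(1-e^{-\Lambda})+pr\{\mathrm{Poisson}(\Lambda)\ge2\}\le2\Lambda^2 .
$$

Because $\nu$ is affine in $\xi$, the measure $E(\nu\mid Z_U)$ is the same in both models. Given $Z_U$, the counts $Y_U$ are independent of $Y_T$ and have the same law in both models. The total variation distance for one cell is therefore at most the sum of the two values of $E\Lambda^2$, which is at most $C|T|^2a^2$. Summing over the cells gives the result. $\square$

#### Proof of Theorem 2

(a) Consider the symmetric matrices with eigenvalues in $[1/M,M]$, with at most $|G|$ edges, and with a zero on some edge of $G$. They form a compact set, and none is compatible with $\Theta$. Hence $\|(\Theta'^{-1})_{V,A}-P\|_\infty\ge\gamma$ on this set, for some $\gamma>0$.

By Theorem 1(a), $\|\hat P-P\|_\infty\le\lambda<\gamma/2$ with probability tending to one. On this event $\Theta$ is feasible, so $\hat\Theta$ has at most $|G|$ edges. Also $\|(\hat\Theta^{-1})_{V,A}-P\|_\infty\le2\lambda<\gamma$. It follows that $\hat\Theta$ has graph $G$.

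The map $\Omega\mapsto\Omega P$ is injective on $\mathbb S(G)$. Otherwise, by (2), adding a small element of its kernel to $\Theta$ would give another compatible matrix with the same graph. Since

$$
(\hat\Theta-\Theta)P=\hat\Theta\{P-(\hat\Theta^{-1})_{V,A}\}=O(\lambda),
$$

we get $\|\hat\Theta-\Theta\|_\infty=O(\lambda)$. The signs agree because $\lambda\to0$.

(b) Take a compatible $\Theta'\ne\Theta$ with no more edges. Enlarge $M$ so that $\Theta'$ satisfies Condition 1, and apply Theorem 1(b) with $T=R$. $\square$

#### Proof of Theorem 3

(a) Use the construction preceding Lemma 3. Keep each edge of $H$ independently with probability $\rho$, where $(1-\delta q)(1-\rho q^+)=1-q$. The union of $G_1$ and the kept edges has the law of $G$, and we take it to be $G$. Since $\rho q^+\le q$, each edge of $H$ is deleted with probability at least $\epsilon/2$.

We verify Lemma 2 at $\Theta^0\in\mathbb S(G)$. A relation among the vectors in (i) is supported in $N^+[j]\cup W$ and has $o(D)$ nonzero entries. The vector $\Theta^0e_j$ has $(1+o(1))\delta D$ nonzero entries. By Lemma 3(b), the relation is zero, which proves (i).

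Property (ii) says that no nonzero element of $\mathcal N_W$ vanishes on all deleted edges of $H\setminus G_1$. We use the principle, familiar from erasure coding, that solutions with large support are removed by a small decrease in density (compare Tillich and Zémor 2000).

Condition on $G_1$ and $H$ satisfying the conclusion of Lemma 5, and fix $W$. Reveal the deletions one edge at a time. At each stage, consider the subspace of $\mathcal N_W$ that vanishes on the deleted edges found so far. If it is nonzero, choose a nonzero element and reveal a new edge of $H\setminus G_1$ in its support. By Lemma 5, such an edge exists during the first $\lfloor pD/24\rfloor$ stages. With conditional probability at least $\epsilon/2$, the edge is deleted and the dimension falls by one. Hence (ii) fails for $W$ with probability at most

$$
pr\{\mathrm{Binomial}(\lfloor pD/24\rfloor,\epsilon/2)<\epsilon pD/100\}\le e^{-c\epsilon pD}
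$$

for an absolute constant $c>0$. A union bound over the pairs $W$ proves (ii), and Lemma 2 applies.

(b) With probability tending to one, $|G|-pm\ge\epsilon pD/2$. Fix any positive definite $\Theta$ with graph $G$. Identify the zero-diagonal matrices in $\mathbb S(G)$ with vectors indexed by the edges, and let $\mathcal K$ be the subspace on which $\Omega P=0$. Then $\dim\mathcal K\ge\epsilon pD/2>0$. By (2), $\Theta$ is not determined by $A$.

Let $\Pi$ be the orthogonal projection onto $\mathcal K$. Summing over the edges $g$, we have $\sum_g\Pi_{gg}=\dim\mathcal K$ and $2\sum_g\Theta_g^2\le p\lambda_{\max}(\Theta)^2$. Under the bound on the condition number, some edge $g$ therefore has $\Pi_{gg}>0$ and

$$
2\Theta_g^2/\Pi_{gg}\le2\lambda_{\max}(\Theta)^2/(\epsilon D)<\lambda_{\min}(\Theta)^2 .
$$

Let $\Omega\in\mathcal K$ be column $g$ of $\Pi$, multiplied by $-\Theta_g/\Pi_{gg}$. Then $\Omega_g=-\Theta_g$. As a symmetric matrix, $\Omega$ has squared Frobenius norm $2\Theta_g^2/\Pi_{gg}$. Thus $\Theta+\Omega$ is positive definite, is compatible with $\Theta$, and has a graph contained in $G$ without the edge $g$. $\square$

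#### Proof of Theorem 4

(a) The vectors allowed in the definition of $\kappa$ form a compact set. Suppose that $\Theta$ is generic and that an allowed $w$ satisfies $P^Tw=0$. With $J=\operatorname{supp}(w)$, Lemma 1 gives $T\subset R$ with $|\partial T|\le d$ and $|N[T]\setminus J|<|T|$. Condition 2 forces $T=\{j\}$. Then $N[j]\subset J$, a contradiction. Hence $\kappa>0$.

For the second claim, let $w$ be allowed, and put $z=\Sigma w$ and $\tau=\|z_A\|_\infty=\|P^Tw\|_\infty$. We write $\lesssim$ for inequalities up to constants depending on $M$ and $d$. Let $T$ be the set of rare genes whose private neighbors all lie in $\operatorname{supp}(w)$. Then $|T|\le2$.

Each $j\in R\setminus T$ has a private neighbor $u$ with $(\Theta z)_u=w_u=0$. This gives $|z_j|\lesssim\tau/\theta_{\min}$, and the same bound holds on $A$. If $|T|=2$, the private neighbors exhaust the support of $w$. Then $(\Theta z)_T=0$, and inverting $\Theta_{TT}$ gives $\|z_T\|_\infty\lesssim\tau/\theta_{\min}$. If $T=\{j\}$, some $l\in N[j]$ has $(\Theta z)_l=0$, which gives $|z_j|\lesssim\tau/\theta_{\min}^2$. In all cases,

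$$
1=\|w\|_1\le(d+1)\|\Theta z\|_\infty\lesssim\tau/\theta_{\min}^2 .
$$

(b) The bound on $n$ says that $\lambda<\kappa/\{4(d+1)M^4\}$. Since $\kappa\le M$, Theorem 1(a) gives $\|\hat P-P\|_\infty\le\lambda$ with probability at least $1-p^{2-\eta}$. We work on this event.

If $J$ contains $N[j]$ for some $j\in R$, its minimum in Step 1 is at most $\lambda$, by (1). Otherwise the minimum is at least $\kappa-\lambda>\lambda$. For distinct rare genes, $N[k]\subset N[j]$ would give $\partial\{j,k\}\subset N(j)$, contrary to Condition 2. The kept sets are therefore exactly the $|R|$ distinct sets $N[j]$.

Fix $j\in R$. Write $w=\hat w^{N[j]}$ and $v=w-(w_j/\Theta_{jj})\Theta e_j$. The vector $v$ is supported in $N(j)$, which contains no set $N[k]$ with $k\in R$. Also $\|P^Tv\|_\infty=\|P^Tw\|_\infty\le2\lambda$. Hence $\|v\|_1\le2\lambda/\kappa\le1/2$. Since $\|\Theta e_j\|_1/\Theta_{jj}\le(d+1)M^2$, it follows that $|w_j|\ge1/\{2(d+1)M^2\}$. Thus, for all $k$,

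$$
|w_k/w_j-\Theta_{jk}/\Theta_{jj}|\le4(d+1)M^2\lambda/\kappa<M^{-2}. \tag{8}
$$

It remains to check Step 3. The matrix $\Theta-I/M$ is positive semidefinite. For $k\ne j$, this fact and the Cauchy–Schwarz inequality give

$$
|\Theta_{jk}|+1/M\le\{(\Theta_{jj}-1/M)(\Theta_{kk}-1/M)\}^{1/2}+1/M\le(\Theta_{jj}\Theta_{kk})^{1/2}.
$$

Together with (8) and $\Theta_{jj}\le M$, this yields

$$
\big|\hat w^{N[j]}_k\big/\hat w^{N[j]}_j\big|<(\Theta_{kk}/\Theta_{jj})^{1/2}\qquad(k\ne j).
$$

The right sides multiply to one around any cycle. Every nontrivial permutation of the correct assignment therefore has a strictly smaller product, so $J_j=N[j]$. The error bound is (8).

(c) Fix $j\in R$. For $k\in R\setminus\{j\}$, let $\Theta^{(k)}$ be obtained from $\Theta$ by exchanging the labels $j$ and $k$. These $|R|-1$ matrices have distinct graphs. Otherwise, a cyclic permutation of three rare genes $j,k,k'$ would be an automorphism of $G$. The three genes would have the same outside neighbors and would span either a triangle or no edge. This would give $\partial\{k,k'\}\subset N(k)$, contrary to Condition 2. The graphs agree on $A$, so they differ in the neighborhoods of the rare genes.

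The data under $\Theta^{(k)}$ can be generated from the latent vectors of $\Theta$ by exchanging the two Poisson means. By convexity, the Kullback–Leibler divergence of this law from the law under $\Theta$ is at most

$$
\sum_{i=1}^nS_iE\{(X_{ij}-X_{ik})(Z_{ij}-Z_{ik})\}=a(\sigma_{jj}+\sigma_{kk}-2\sigma_{jk})\sum_{i=1}^nS_i\le2M^2na .
$$

Here we used $E(X_{ij}Z_{il})=\alpha_j(\mu_l+\sigma_{jl})$. The mutual information between a uniformly chosen $k$ and the data is thus at most $2M^2na$. Fano's inequality gives the result. $\square$

## References

Adams, J., Hansen, N. R., and Zhang, K. (2021), "Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases," *Advances in Neural Information Processing Systems*, 34.

Aitchison, J., and Ho, C. H. (1989), "The multivariate Poisson-log normal distribution," *Biometrika*, 76, 643–653.

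Ayre, P., Coja-Oghlan, A., Gao, P., and Müller, N. (2020), "The satisfiability threshold for random linear equations," *Combinatorica*, 40, 179–235.

Chang, A., Zheng, L., and Allen, G. I. (2022), "Low-rank covariance completion for graph quilting with applications to functional connectivity," arXiv:2209.08273.

Chiantini, L., and Ottaviani, G. (2012), "On generic identifiability of 3-tensors of small rank," *SIAM Journal on Matrix Analysis and Applications*, 33, 1018–1037.

Chiquet, J., Robin, S., and Mariadassou, M. (2019), "Variational inference for sparse network reconstruction from count data," *Proceedings of Machine Learning Research*, 97, 1162–1171.

Gross, E., and Sullivant, S. (2018), "The maximum likelihood threshold of a graph," *Bernoulli*, 24, 386–407.

Lugosi, G., Truszkowski, J., Velona, V., and Zwiernik, P. (2021), "Learning partial correlation graphs and graphical models by covariance queries," *Journal of Machine Learning Research*, 22; arXiv:1906.09501.

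Peled, Y. (2026), "On the $d$-rigidity phase transition in random graphs," arXiv:2605.25711.

Peled, Y., and Peleg, N. (2024), "On the rigidity of random graphs in high-dimensional spaces," arXiv:2412.13127.

Pfister, N., and Peters, J. (2022), "Identifiability of sparse causal effects using instrumental variables," arXiv:2203.09380.

Sullivant, S., Talaska, K., and Draisma, J. (2010), "Trek separation for Gaussian graphical models," *Annals of Statistics*, 38, 1665–1685.

Tillich, J.-P., and Zémor, G. (2000), "Discrete isoperimetric inequalities and the probability of a decoding error," *Combinatorics, Probability and Computing*, 9, 465–479.

Tropp, J. A. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

Vinci, G., Dasarathy, G., and Allen, G. I. (2019), "Graph quilting: graphical model selection from partially observed covariances," arXiv:1912.05573.

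Xiao, F., Tang, J., Fang, H., and Xi, R. (2021), "Gene regulatory network in single cells based on the Poisson log-normal model," arXiv:2111.04037.

Zhang, T., and Zou, H. (2014), "Sparse precision matrix estimation via lasso penalized D-trace loss," *Biometrika*, 101, 103–120.
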